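# Learning sparse differential networks from multi-source non-paranormal data with ties: a logarithmic threshold on the source size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the differential network between two latent Gaussian graphical models, each observed through many sources with their own unknown monotone transformations. For data without ties, Nikahd and Motahari showed that pooling such sources costs nothing in rate, and two samples per source suffice. We show that this fails once ties are allowed, and we determine the order of the source size that restores it.

Suppose that each group has $m$ samples in dimension $d$, divided into sources of size $n$, and that within a source no variable takes a single value with probability above a fixed $\alpha\in(0,1)$. Fix the sparsity (at least four entries) and a lower bound on the eigenvalues, and assume $\psi=\sqrt{(\log d)/m}\le1$. The minimax entrywise error lies between constant multiples of $\psi+\psi^{1/2}e^{-Cn}$ and $\psi+e^{-cn}$. Sources of size of order $\log(1/\psi)$ are therefore necessary and sufficient for the Gaussian rate $\psi$, however small $\alpha$ is. If $\alpha>1/2$ and $n=o(\log(1/\psi))$, no positive power of $\psi$ is attainable.

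For two ordinal variables with nondegenerate levels and correlation, we attain the Cramér–Rao bound when $n/\log m\to\infty$. In contrast, for fixed $n$ and almost every correlation matrix, there is a distribution of ordinal sources under which no sufficiently small change of the matrix is identifiable.

## 1 Introduction

A differential network records how the dependence structure of a system changes between two states. In Gaussian and non-paranormal models it is the difference of two precision matrices. When this difference is sparse, it can be estimated directly even if both matrices are dense (Zhao, Cai and Li, 2014; Yuan et al., 2017).

The samples for such a study often come from different laboratories, platforms or batches. Nikahd and Motahari (2024) let each source apply its own unknown increasing transformation to every variable. They average Kendall's tau over the sources and compute the solution path of the lasso penalized D-trace loss. Their error bound depends only on the total sample size, so heterogeneity has no effect on the rate.

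That model excludes ties, whereas sequencing counts, mutation calls, clinical grades and measurements below a detection limit all have them. With ties, the expectation of Kendall's tau depends on the transformations. A change of platform can then look like a change of network. It is natural to ask whether some other method still pools many small sources at no cost.

Two lines of work bear on this question. The first treats latent Gaussian models for discrete and mixed data (Olsson, 1979; Hoff, 2007; Fan et al., 2017; Yoon et al., 2020; Lee and Gu, 2026). Its guarantees concern large samples with common margins. When thresholds are estimated separately in sources of size $n$, a plug-in estimator generally has bias of order $1/n$, which averaging does not remove.

The second line treats the incidental parameter problem of Neyman and Scott (1948). Bias corrections of fixed order reduce the bias to a fixed power of $1/n$, so their guarantees need $n$ to grow as a power of the total sample size (Hahn and Newey, 2004; Dhaene and Jochmans, 2015; Bonhomme et al., 2024). Dhaene and Weidner (2023) study iterated corrections. Failures of identification and of root-$N$ estimation are known for short binary panels (Honoré and Tamer, 2006; Chamberlain, 2010). Bounds on average effects are known to shrink exponentially in the panel length (Chernozhukov et al., 2013; Davezies et al., 2021). We know of no earlier result giving matching upper and lower bounds on the source size needed to estimate a common latent correlation or network.

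In this paper we show that the critical source size is logarithmic.

On the positive side, we construct a correlation estimator whose bias is exponentially small in the source size and whose fluctuations have the usual order. It accepts any mixture of nondegenerate continuous, censored, count and ordinal margins, without being told their types. It can be supplied directly to the D-trace path algorithm.

On the negative side, we prove that no estimator reaches the Gaussian rate with sources of smaller order. The proof rests on a quantitative form of the fact that the normal density is not an algebraic function of the normal distribution function. We also show that for bounded source size the obstruction is exact, at almost every correlation matrix and in every dimension.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in Sections S1–S5.

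### 1.1 Notations

We write $[d]=\{1,\dots,d\}$. For a matrix, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ are the entrywise $\ell_1$, maximum and Frobenius norms. For a vector, $\|\cdot\|$ is the $\ell_1$ norm. For a polynomial, it is the sum of the absolute values of the coefficients.

The standard normal density and distribution function are $\varphi$ and $\Phi$. The standard bivariate normal distribution function with correlation $\rho$ is $\Phi_\rho$. Positive constants $c,C$ may change from line to line. They never depend on the dimension, the number of sources or their sizes.

## 2 Material and methods

### 2.1 Non-paranormal models with ties

The first group consists of independent datasets $\mathcal D_1,\dots,\mathcal D_N$. Dataset $\mathcal D_r$ contains $m_r$ independent copies of
$$\big(g_{r,1}(z_1),\dots,g_{r,d}(z_d)\big),\qquad z\sim\mathcal N(0,\Sigma).$$
Here $d\ge2$, $\Sigma$ is a correlation matrix, and the $g_{r,j}$ are unknown non-decreasing functions. Put $m=\sum_r m_r$. The second group is independent of the first and has the same form, with primed notation.

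The *tie level* of $g$ is $\sup_x\mathbb P(g(z_1)=x)$. Tie level zero gives the model of Nikahd and Motahari. An *ordinal variable with $L$ levels* records which of the $L$ intervals cut out by thresholds $a_1<\dots<a_{L-1}$ contains the latent value.

### 2.2 Problem setting

The target is $\Delta^*=(\Sigma')^{-1}-\Sigma^{-1}$. We use two assumptions.

- **(A1)** Every transformation has tie level at most $\alpha<1$.
- **(A2)** The eigenvalues of $\Sigma$ and $\Sigma'$ are at least $1/K$, where $K>1$, and $\Delta^*$ has at most $s$ nonzero entries, where $s\ge1$.

For the minimax statements, each group has $N$ sources of size $n$, so $m=Nn$, and
$$\psi=\sqrt{(\log d)/m}\le1 .$$
The *minimax error* $\mathcal R$ is the infimum of all $t$ for which some estimator satisfies $\mathbb P(\|\widehat\Delta-\Delta^*\|_\infty>t)\le1/10$ under every model obeying (A1) and (A2).

### 2.3 Bias correction

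Let $\mathcal K\subset[0,1]^\nu$ be compact, and let $\Theta$ be real analytic near $\mathcal K$. Write $c_\gamma(q)=\partial^\gamma\Theta(q)/\gamma!$. By compactness and Cauchy's estimates, there are $B\ge1$ and $0<h\le1/(20B)$ with the following property. Whenever $\operatorname{dist}(q,\mathcal K)\le h$, the function $\Theta$ equals its Taylor series on the ball of radius $h$ about $q$, and
$$\sum_{|\gamma|=l}|c_\gamma(q)|\le B^l\qquad(l\ge1).\tag{2.1}$$

Suppose we have i.i.d. vectors in $\{0,1\}^\nu$ with mean $p$. Divide them into a pilot sample of size $b$ with mean $q$, and a main sample $W_1,\dots,W_{b'}$ with mean $\hat p$, where $b'\ge b$.

For $|\gamma|=l$, let $j_1,\dots,j_l$ list each coordinate $j$ exactly $\gamma_j$ times. Let $U_\gamma$ be the average of $\prod_{t=1}^l(W_{i_t,j_t}-q_{j_t})$ over distinct indices $i_1,\dots,i_l$, with $U_0=1$. Then $\mathbb E[U_\gamma\mid q]=(p-q)^\gamma$. Define
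$$T=\mathbb 1\{\operatorname{dist}(q,\mathcal K)\le h,\ \|\hat p-q\|\le h\}\sum_{|\gamma|\le D}c_\gamma(q)U_\gamma,
\qquad D=\Big\lfloor\frac{h^2b}{4\nu^2\log(2B)}\Big\rfloor.\tag{2.2}$$

Taylor correction with sample splitting is a known device; see Jiao and Han (2020). Here its order is proportional to the sample size.

### 2.4 Algorithm

The derivative $\partial_\rho\Phi_\rho(a,a')$ is the bivariate normal density (Plackett, 1954), which is positive. Hence the map
$$(a,a',\rho)\mapsto\big(\Phi(a),\Phi(a'),\Phi_\rho(a,a')\big)\tag{2.3}$$
is analytic and injective, with nonzero Jacobian. The $\rho$-component of its inverse is the tetrachoric correlation, which is therefore analytic. We take this function as $\Theta$.

Put $\vartheta=(1-\alpha)/4$. Let $\mathcal K$ be the image under (2.3) of the set where $\Phi(a),\Phi(a')\in[\vartheta,1-\vartheta]$ and $|\rho|\le1-1/K$.

**Algorithm 1.**

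1. Take three disjoint blocks of size $\lfloor m_r/3\rfloor$ from each source. If $m_r<3$, set $T^{(r)}=0$ and skip Steps 2 and 3 for that source.
2. For each variable $j$, choose a value $\hat x_j$ observed in the first block at which that block's empirical distribution function is closest to $1/2$.
3. For each pair $j<j'$, encode each observation in the other two blocks by $\mathbb 1\{x_j\le\hat x_j\}$, $\mathbb 1\{x_{j'}\le\hat x_{j'}\}$ and their product. Compute (2.2) with these blocks as pilot and main samples. Call the result $T^{(r)}_{j,j'}$.
4. Form the symmetric matrix $\tilde\Sigma$ with unit diagonal and off-diagonal entries $\sum_r(m_r/m)T^{(r)}_{j,j'}$. Let $\widehat\Sigma$ be a nearest positive semi-definite matrix in the maximum norm (Zhao, Roeder and Liu, 2014). Compute $\widehat\Sigma'$ in the same way.
5. Return a minimizer $\widehat\Delta(\lambda)$ of
$$\tfrac14\big(\langle\widehat\Sigma\Delta,\Delta\widehat\Sigma'\rangle+\langle\widehat\Sigma'\Delta,\Delta\widehat\Sigma\rangle\big)-\langle\Delta,\widehat\Sigma-\widehat\Sigma'\rangle+\lambda\|\Delta\|_1.\tag{2.4}$$

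The weighting, the projection and the objective in Steps 4 and 5 are those used by Nikahd and Motahari.

## 3 Results

### 3.1 Logarithmic sources suffice

**Lemma 1.** *Under (A1) and (A2), there are constants depending only on $\alpha$ and $K$ such that, for every $t>0$,*
$$\mathbb P\big(\|\widehat\Sigma-\Sigma\|_\infty\ge t+C\beta\big)\le d^2e^{-cmt^2},\qquad \beta=\sum_{r=1}^N\frac{m_r}{m}e^{-cm_r}.$$

The proof is in Section S1.

**Theorem 1.** *Assume (A1) and (A2), let $\eta>2$, and put*
$$\varepsilon=C\Big(\sqrt{\frac{\eta\log d}{\min\{m,m'\}}}+\beta+\beta'\Big),$$
*where $C$ depends only on $\alpha$ and $K$. Suppose that $96K^2s\varepsilon\le1$. With probability at least $1-2d^{2-\eta}$, the following holds for all $\lambda\ge10Ks\varepsilon$: problem (2.4) has a minimizer, and every minimizer satisfies*
$$\|\widehat\Delta(\lambda)-\Delta^*\|_F\le6K^2\sqrt s\,\lambda .$$

The proof is in Section S2.

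**Remark 1.** Suppose the nonzero entries of $\Delta^*$ have magnitude at least $\delta\le1$. Take $\lambda=10Ks\varepsilon$ and threshold at $\delta/2$. This recovers all signs when $\min\{m,m'\}\ge Cs^3\delta^{-2}\eta\log d$ and each source has at least $C\log(2s/\delta)$ samples. The required source size does not depend on $d$. We have not optimized the dependence on $s$.

Slightly larger sources also remove any loss in the constant. Consider two ordinal variables. Let $1/I_r$ be the $(\rho,\rho)$ entry of the inverse Fisher information of one observation from source $r$, with its thresholds treated as unknown. Then $1/\sum_rm_rI_r$ is the Cramér–Rao bound for $\rho$ in the whole collection.

**Theorem 2.** *Let $d=2$, and let both variables be ordinal with a fixed number $L$ of levels. Suppose that $1-|\rho|$ and all marginal level probabilities exceed a known positive constant. If $m\to\infty$ and $\min_rm_r/\log m\to\infty$, there is an estimator with*
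$$\Big(\sum_rm_rI_r\Big)^{1/2}(\hat\rho-\rho)\Longrightarrow\mathcal N(0,1).$$

The proof is in Section S3.

### 3.2 Logarithmic sources are necessary

**Theorem 3.** *Let $s\ge4$, $K>1$ and $\psi\le1$. The constants below depend only on $\alpha$ and $K$.*

*(a) For every $\alpha\in(0,1)$,*
$$\mathcal R\ge c\big(\psi+\psi^{1/2}e^{-Cn}\big).$$

*(b) If $\alpha\in(1/2,1)$, then for every integer $k\ge1$,*
$$\mathcal R\ge\psi^{1/(k+1)}e^{-Cnk\log(k+1)}.$$
*Moreover, $\mathcal R\ge e^{-Cn^2\log(n+1)}$, regardless of the number of sources.*

The proof is in Section S4. Together, Theorems 1 and 3 give the main conclusion.

**Corollary 1.** *Fix $\alpha\in(0,1)$, $s\ge4$ and $K>1$, and let $\psi\le1$. Then*
$$c\big(\psi+\psi^{1/2}e^{-Cn}\big)\le\mathcal R\le C\big(\psi+e^{-cn}\big).$$
*In particular, for suitable constants depending on $\alpha,s,K$:*

1. *If $n\ge C\log(1/\psi)$, then $\mathcal R$ has order $\psi$.*
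2. *If $n\le c\log(1/\psi)$, then $\mathcal R\ge c\psi^{3/4}$.*
3. *If $\alpha>1/2$, $\psi\to0$ and $n=o(\log(1/\psi))$, then $\mathcal R/\psi^\gamma\to\infty$ for every $\gamma>0$.*

*Proof.* For the upper bound, apply Theorem 1 with $\eta=7$. If its condition on $\varepsilon$ fails, the zero estimator suffices, since $\|\Delta^*\|_\infty\le K$. Statements 1 and 2 follow from the two bounds. For statement 3, use Theorem 3(b) with a fixed $k>1/\gamma$. ∎

**Remark 2.** When $\alpha=0$, the concentration bound of Nikahd and Motahari and the argument of Section S2 give $\mathcal R\le C\psi$ for every $n\ge2$. The critical source size thus jumps from two to order $\log(m/\log d)$ at every fixed positive tie level.

### 3.3 Bounded sources do not identify the network

The lower bounds above use weakly correlated pairs. For a fixed source size, the obstruction is present almost everywhere.

**Theorem 4.** *Fix $d\ge2$, $L\ge2$ and $n\ge1$. Let $\Sigma$ be a positive definite correlation matrix such that the inverse of each principal submatrix has a row without zeros. Let $O$ be any nonempty open set of threshold arrays for $d$ ordinal variables with $L$ levels.*

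*There are a finite set $F\subset O$ and a neighborhood of $\Sigma$ with the following property. For every correlation matrix $\Sigma'$ in that neighborhood, there is a distribution $\pi'$ on $F$ such that these two sources of size $n$ have exactly the same law:*

- *a source with matrix $\Sigma$ and thresholds drawn uniformly from $F$;*
- *a source with matrix $\Sigma'$ and thresholds drawn from $\pi'$.*

The proof is in Section S5.

**Remark 3.** The condition holds for almost every $\Sigma$, because the relevant cofactors are polynomials that are nonzero at a positive equicorrelation matrix. If the elements of $F$ are viewed as platforms, every small change of network can be cancelled by changing how often each platform is used. The platforms may be arbitrarily similar and their ties arbitrarily small. The condition also holds for a three-variable Markov chain with nonzero correlations, so conditional independence is not identifiable either.

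## 4 Conclusion

With ties, heterogeneous sources can be pooled at the Gaussian rate precisely when their size is at least of logarithmic order. Several questions remain open.

- The constants in the threshold are not matched, and those in Algorithm 1 are conservative.
- For $\alpha>1/2$ and unlimited sources, we locate the error only between $e^{-Cn^2\log(n+1)}$ and $Ce^{-cn}$.
- Our lower bounds use ordinal margins. They leave open the threshold for the smaller class in which the only tie is a detection limit.

# Supplementary Material

## S1 Proof of Lemma 1

We first analyze the statistic (2.2). We then control the cut points and pool the sources.

**Lemma 2.** *The statistic $T$ is bounded by a constant for all data. If $p\in\mathcal K$, then*
$$|T-\Theta(p)-\nabla\Theta(p)\cdot(\hat p-p)|\le C\big(\|q-p\|^2+\|\hat p-p\|^2+1/b\big),\tag{S1.1}$$
*and on the event $\|q-p\|\le h/2$,*
$$|\mathbb E[T\mid q]-\Theta(p)|\le Ce^{-cb}.\tag{S1.2}$$
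*The constants do not depend on $p$, $b$ or $b'$.*

*Proof.* Put $y_i=W_i-q$, and let $e_l$ be the $l$th elementary symmetric polynomial. For $\xi\in\mathbb C^\nu$,
$$\sum_{|\gamma|=l}\frac{l!}{\gamma!}U_\gamma\xi^\gamma=\binom{b'}{l}^{-1}e_l(\xi\cdot y_1,\dots,\xi\cdot y_{b'}).$$
Suppose all $|\xi_j|\le1$. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives
$$\Big|\prod_i(1+z\,\xi\cdot y_i)\Big|\le\exp\big(b'|z|\,\|\hat p-q\|+b'\nu^2|z|^2/2\big).$$
Let $\omega_l=\|\hat p-q\|+\nu\sqrt{l/b'}$. On the circle $|z|=l/(b'\omega_l)$, the right side is at most $e^{3l/2}$. Apply Cauchy's estimate in $z$ and then in $\xi$, and use $\binom{b'}l\ge(b'/l)^l$. This yields
$$|U_\gamma|\le(5\omega_l)^l\qquad(|\gamma|=l).$$

When the indicator in (2.2) equals one and $l\le D$, we have $\omega_l\le2h$, so $5B\omega_l\le1/2$. By (2.1), $T$ is bounded. The terms of degree at least two contribute at most
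$$\sum_{l\ge2}2^{2-l}(5B\omega_l)^2\le C\big(\|\hat p-q\|^2+1/b\big).$$

If $D=0$ or $\|q-p\|+\|\hat p-p\|>h$, then (S1.1) follows from boundedness. Otherwise the indicator equals one, and the terms of degree at most one sum to $\Theta(q)+\nabla\Theta(q)\cdot(\hat p-q)$. Taylor's theorem gives (S1.1).

Now condition on $q$, with $\|q-p\|\le h/2$. Without the indicator, the mean of the sum in (2.2) is the Taylor polynomial of degree $D$ evaluated at $p$. By (2.1), this differs from $\Theta(p)$ by at most $2^{-D}$.

Since $|U_\gamma|\le1$, the sum is always at most $C(2B)^D\le C\exp\{h^2b/(4\nu^2)\}$ in absolute value. The indicator vanishes only if $\|\hat p-p\|>h/2$. By Hoeffding's inequality, this has probability at most $2\nu\exp\{-h^2b/(2\nu^2)\}$. Multiplying the last two bounds proves (S1.2). ∎

Fix a source and let $b=\lfloor m_r/3\rfloor\ge1$. Let $G$ be the distribution function of one of its variables. At $x=\inf\{y:G(y)\ge2\vartheta\}$, assumption (A1) gives
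$$2\vartheta\le G(x)\le2\vartheta+\alpha=1-2\vartheta .$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the first block is uniformly within $\vartheta/2$ of $G$, except with probability $2e^{-b\vartheta^2/2}$. On this event, the chosen cut satisfies $G(\hat x_j)\in[\vartheta,1-\vartheta]$.

Given the first block, monotonicity shows that $\{g_{r,j}(z_j)\le\hat x_j\}$ equals $\{z_j\le\Phi^{-1}(G(\hat x_j))\}$ up to a null set. Also, (A2) implies $|\Sigma_{j,j'}|\le1-1/K$. Hence, except with probability $4e^{-cb}$, the encoded observations for the pair $(j,j')$ have a mean $p\in\mathcal K$ with $\Theta(p)=\Sigma_{j,j'}$.

Lemma 2 and Hoeffding's inequality now give
$$|\mathbb ET^{(r)}_{j,j'}-\Sigma_{j,j'}|\le Ce^{-cm_r},\qquad
\mathbb P\big(|T^{(r)}_{j,j'}-\Sigma_{j,j'}|>t\big)\le Ce^{-cm_rt^2}.$$
The exceptional events are absorbed because $T$ is bounded. Both bounds also hold when $m_r<3$.

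Each centered statistic is thus sub-Gaussian with variance proxy $C/m_r$. By independence, $\tilde\Sigma_{j,j'}$ has variance proxy $\sum_r(m_r/m)^2C/m_r=C/m$, and its bias is at most $C\beta$. Take a union bound over the pairs. Finally, $\Sigma$ is positive semi-definite, so the projection at most doubles the error. ∎

## S2 Proof of Theorem 1

By Lemma 1, both covariance estimates have entrywise error at most $\varepsilon$ with the stated probability. On this event we use the standard restricted convexity argument (Negahban et al., 2012).

Let $\Gamma=(\Sigma\otimes\Sigma'+\Sigma'\otimes\Sigma)/2$, and let $\widehat\Gamma$ be its sample version. Then
$$\Gamma\succeq K^{-2}I,\qquad\widehat\Gamma\succeq0,\qquad\|\widehat\Gamma-\Gamma\|_\infty\le3\varepsilon .$$
We have $\Sigma\Delta^*\Sigma'=\Sigma'\Delta^*\Sigma=\Sigma-\Sigma'$ and $\|\Delta^*\|_1\le Ks$. The gradient of the smooth part of (2.4) at $\Delta^*$ therefore has maximum norm at most $3Ks\varepsilon+2\varepsilon\le\lambda/2$.

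Let $\mathcal A$ be the support of $\Delta^*$. If the objective at $\Delta^*+H$ is no larger than at $\Delta^*$, then
$$0\le\operatorname{vec}(H)^\top\widehat\Gamma\operatorname{vec}(H)\le3\lambda\|H_{\mathcal A}\|_1-\lambda\|H_{\mathcal A^c}\|_1 .$$
It follows that $\|H\|_1\le4\sqrt s\|H\|_F$, and hence
$$(K^{-2}-48s\varepsilon)\|H\|_F^2\le3\lambda\sqrt s\|H\|_F .$$
Thus $\|H\|_F\le6K^2\sqrt s\lambda$. This sublevel set is compact, so a minimizer exists, and every minimizer obeys the bound. ∎

## S3 Proof of Theorem 2

We apply the bias correction to the maximum likelihood functional and weight the sources by their estimated information.

Encode an observation by the indicators of all but one of the $L^2$ cells. Let $\mathcal K$ be the compact set of mean vectors allowed by the assumptions. The margins determine the thresholds, and (2.3) then determines $\rho$. The parametrization is thus analytic and injective, with injective derivative, and the Fisher information is nonsingular.

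By the implicit function theorem, the likelihood equations have an analytic solution near each point of $\mathcal K$ that returns the true parameter on the model. By injectivity and compactness, these local solutions agree on a small neighborhood of $\mathcal K$. Let $\Theta$ be the $\rho$-component, and put
$$\sigma^2(q)=\nabla\Theta(q)^\top(\operatorname{diag}q-qq^\top)\nabla\Theta(q).$$
Differentiating the likelihood equations gives $\sigma^2(p_r)=1/I_r$ at the mean vector $p_r$ of source $r$. After reducing $h$, the function $1/\sigma^2$ is Lipschitz and lies between positive constants within distance $h$ of $\mathcal K$.

In source $r$, take a pilot sample of size $b_r=\lceil m_r^{2/3}(\log m)^{1/3}\rceil$, and use the rest as the main sample. Uniformly in $r$,
$$b_r/m_r\to0,\qquad b_r/\log m\to\infty,\qquad b_r^2/m_r\to\infty .$$
Let $T_r$ be the statistic (2.2). Put $\hat I_r=1/\sigma^2(q_r)$ if $\operatorname{dist}(q_r,\mathcal K)\le h$, and $\hat I_r=1$ otherwise. Define
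$$\hat\rho=\frac{\sum_rm_r\hat I_rT_r}{\sum_rm_r\hat I_r}.$$

We have $\mathbb E(\hat I_r-I_r)^2\le C/b_r$. The ratio of the denominator to $\sum_rm_rI_r$ therefore tends to one in probability. Write
$$\hat I_r(T_r-\rho)=I_r\nabla\Theta(p_r)\cdot(\hat p_r-p_r)+E_r .$$
Since $\hat I_r$ depends only on the pilot, (S1.2) and Hoeffding's inequality give $|\mathbb EE_r|\le Ce^{-cb_r}=o(1/m)$. By (S1.1), $\mathbb EE_r^2\le C/b_r^2=o(1/m_r)$. Independence then gives $\sum_rm_rE_r=o_P(\sqrt m)$.

The remaining part of $\sum_rm_r\hat I_r(T_r-\rho)$ is a sum of independent, centered, uniformly bounded terms, one for each main observation. Its variance is $(1+o(1))\sum_rm_rI_r$. The Lindeberg theorem completes the proof. ∎

## S4 Proof of Theorem 3

The proof has four parts. We show that no polynomial can be too small on the curve $(\Phi,\varphi)$. We deduce that two distributions of thresholds can have matching moments. We then reduce network estimation to a bivariate test, and finally choose the parameters.

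The duality between approximation and moment matching is familiar from functional estimation (Lepski et al., 1999; Wu and Yang, 2016). The first step is a transcendence measure, in the spirit of those of Coman and Poletsky (2007) for graphs of entire functions.

**Lemma 3.** *Let $J\subset\mathbb R^v$ be a product of compact intervals of positive length, and let $1\le k\le n$. Suppose $P(u,t)$ has degree at most $n$ in each of $u_1,\dots,u_v$ and at most $k$ in each of $t_1,\dots,t_v$. Then*
$$\max_{a\in J}|P(\Phi(a),\varphi(a))|\ge\epsilon_{n,k}\|P\|,\qquad\epsilon_{n,k}=e^{-Cnk\log(k+1)}.$$
*Here $\Phi$ and $\varphi$ act coordinatewise, and $C$ depends only on $J$.*

*Proof.* First let $v=1$ and $\|P\|=1$. The function $f(a)=P(\Phi(a),\varphi(a))$ is entire.

*Step 1: many complex solutions of $\Phi(a)=u$.* We have $1-\Phi(a)=\varphi(a)M(a)$, where
$$M(a)=\int_0^\infty e^{-ax-x^2/2}\,dx .$$
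For $\operatorname{Re}a\ge|a|/2>0$, the bound $|e^{-x^2/2}-1|\le x^2/2$ gives
$$|M(a)-1/a|\le8|a|^{-3}.\tag{S4.1}$$

Fix $u\in[1/4,3/4]$ and a large integer $j$. On the disc $|\zeta-2\pi ij|\le j$, the principal root $a=\sqrt{2\zeta}$ satisfies $\operatorname{Re}a\ge|a|/2$. By (S4.1), the principal logarithm
$$\ell(\zeta)=\log\frac{M(\sqrt{2\zeta})}{\sqrt{2\pi}\,(1-u)}$$
is analytic there, with $|\ell|\le C\log j<j$ and $|\operatorname{Im}\ell|\le\pi$.

By Rouché's theorem, the equation $\zeta-2\pi ij=\ell(\zeta)$ has a root $\zeta_j$ in the disc. Exponentiating shows that $a_j=\sqrt{2\zeta_j}$ satisfies $\Phi(a_j)=u$. Moreover, $\varphi(a_j)=(1-u)/M(a_j)$, so
$$\varphi(a_j)^2=(1-u)^2\big(2\zeta_j+O(1)\big),\qquad\operatorname{Im}\varphi(a_j)^2=(1-u)^2\big(4\pi j+O(1)\big).$$

Take $j=j_0,2j_0,\dots,(k+1)j_0$ for a large absolute constant $j_0$. These $k+1$ points lie in a disc $|a|\le R=C\sqrt k$. Their values $\varphi(a_j)$ have modulus at most $C\sqrt k$, and the squares of these values are at least one apart. The values themselves are therefore at least $c/\sqrt k$ apart.

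*Step 2: interpolation.* By Lagrange interpolation at these values, each coefficient of $t\mapsto P(u,t)$ is at most $(Ck)^k\max_{|a|\le R}|f(a)|$ in modulus. This holds for all $u\in[1/4,3/4]$. A polynomial of degree at most $n$ bounded by one on this interval has coefficient norm at most $C^n$. Since $\|P\|=1$ and $k\le n$,
$$\max_{|a|\le R}|f(a)|\ge e^{-Cnk}.\tag{S4.2}$$

*Step 3: return to the real interval.* Write $J=[x_0-x_1,x_0+x_1]$, and put
$$A(\varrho)=\max_{|z|=\varrho}\big|f\big(x_0+x_1(z+z^{-1})/2\big)\big| .$$
Then $A(1)=\max_J|f|$. Choose $\varrho=C\sqrt k\ge2$ so that the corresponding ellipse encloses the disc $|a|\le R$. By (S4.2) and the maximum principle, $A(\varrho)\ge e^{-Cnk}$. Since $|\Phi(a)|$ and $|\varphi(a)|$ are at most $Ce^{|a|^2}$, we also have $A(2\varrho)\le e^{Cnk}$.

Hadamard's three circles theorem gives
$$A(\varrho)\le A(1)^\theta A(2\varrho)^{1-\theta},\qquad\theta=\frac{\log2}{\log(2\varrho)} .$$
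Thus $A(1)\ge e^{-Cnk/\theta}$, which is the claim for $v=1$.

For general $v$, fix $a_2,\dots,a_v$ and apply this result in $a_1$. It bounds the coefficient of each $u_1^it_1^j$, uniformly in the other variables. Apply the induction hypothesis to each of these $(n+1)(k+1)$ coefficients and add the bounds. Only the constant $C$ changes. ∎

**Lemma 4.** *In the setting of Lemma 3, let $y,y':J\to[-1,1]^v$ be continuous. Suppose every coordinate of $y(a)-\varphi(a)$ and $y'(a)-\varphi(a)$ is at most $\epsilon_{n,k}/(2kv)$ in absolute value. Then there are probability measures $\pi,\pi'$ on $J$ such that*
$$\int P(\Phi(a),y(a))\,d\pi=\int P(\Phi(a),y'(a))\,d\pi'$$
*for every polynomial with the stated degrees.*

*Proof.* Evaluate the vector of all admissible monomials at $(\Phi(a),y(a))$ and at $(\Phi(a),y'(a))$. As $a$ ranges over $J$, this gives two compact sets. It suffices to show that their convex hulls meet.

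If they do not, a hyperplane strictly separates them. The constant monomial is admissible, so some admissible $P$ satisfies
$$P(\Phi(a),y(a))>0>P(\Phi(a),y'(a))\qquad(a\in J).$$
Both values are within $\epsilon_{n,k}\|P\|/2$ of $P(\Phi(a),\varphi(a))$. Hence $|P(\Phi(a),\varphi(a))|\le\epsilon_{n,k}\|P\|/2$ throughout $J$, contradicting Lemma 3. ∎

**Lemma 5.** *Let $\rho,\rho'\in[0,1-1/K]$. Let $Q$ and $Q'$ be the laws of bivariate sources of size $n$ with these correlations and with random transformations satisfying (A1), drawn independently of the latent data. There is an absolute constant $c_1>0$ such that, for $s\ge4$,*
$$N\,\mathrm{KL}(Q'\|Q)\le c_1\log d\quad\Longrightarrow\quad\mathcal R\ge|\rho-\rho'|/2 .$$

*Proof.* Divide the variables into $\lfloor d/2\rfloor$ independent pairs, adding an independent Gaussian variable if $d$ is odd. Draw the transformations independently for each source and pair. Under $H_0$, every pair in both groups has law $Q$. Under $H_i$, pair $i$ of the second group has law $Q'$ in each source, and nothing else changes.

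All these models satisfy (A2). Under $H_i$, the differential network is supported on the $i$th $2\times2$ block. Its off-diagonal entry has magnitude
$$\Big|\frac{\rho}{1-\rho^2}-\frac{\rho'}{1-\rho'^2}\Big|\ge|\rho-\rho'| .$$
Thus the networks are pairwise at least $|\rho-\rho'|$ apart.

The divergence of $H_i$ from $H_0$ is $N\,\mathrm{KL}(Q'\|Q)$. For small $c_1$, Fano's inequality, or Pinsker's inequality when $d$ is bounded, shows that every test errs with probability at least $1/4$ under some hypothesis.

A guarantee valid for all fixed transformations remains valid after averaging over them. If $\mathcal R<|\rho-\rho'|/2$, choosing the nearest network would therefore give a test with error at most $1/10$. This is a contradiction. ∎

**Proof of part (a).** Take Gaussian margins, $\rho=0$ and $\rho'=c\psi$. Then $\mathrm{KL}(Q'\|Q)\le n\rho'^2$, and Lemma 5 gives $\mathcal R\ge c\psi/2$.

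For the second term, choose $L>1/\alpha$. Cut the second variable at the fixed quantiles $\Phi^{-1}(l/L)$. Let the thresholds $a_l$ of the first variable range over small disjoint compact intervals about the same quantiles, so that (A1) holds. Call their product $J$. For correlations in $[0,1/2]$, all cell probabilities are at least $c$.

Plackett's identity gives, uniformly over these thresholds,
$$\Phi_\rho(a,a')=\Phi(a)\Phi(a')+\rho\varphi(a)\varphi(a')+O(\rho^2).\tag{S4.3}$$
The probability of any given sequence of $n$ cells is consequently
$$P_0(\Phi(a))+\rho\sum_{l=1}^{L-1}P_l(\Phi(a))\varphi(a_l)+O(C^n\rho^2).\tag{S4.4}$$
The polynomials $P_l$ have degree at most $n$ and do not depend on $\rho$.

For a large constant $C_1$, put
$$\delta=e^{-C_1n},\qquad\rho=\delta\psi^{1/2},\qquad\rho'=(1+\delta)\rho .$$
Apply Lemma 4 with $k=1$, $y=\varphi$ and $y'=(1+\delta)\varphi$. Let $Q$ use $(\rho,\pi)$ and let $Q'$ use $(\rho',\pi')$. The explicit terms in (S4.4) then have the same average under both choices.

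There are $L^{2n}$ sequences, each with probability at least $c^n$. Hence
$$\mathrm{KL}(Q'\|Q)\le\chi^2(Q'\|Q)\le C^n\rho^4\le c_1\psi^2$$
when $C_1$ is large. Since $N\psi^2\le\log d$, Lemma 5 gives $\mathcal R\ge\delta^2\psi^{1/2}/2$. This proves (a).

**Proof of part (b).** Cut the second variable at zero. Cut the first at $a\in J=[-a_0,a_0]$, where $a_0>0$ and $\Phi(a_0)\le\alpha$. Put $u=\Phi(a)$ and $x_\rho=\Phi_\rho(a,0)-u/2$. The four cell probabilities are exactly
$$u/2\pm x_\rho,\qquad(1-u)/2\pm x_\rho .\tag{S4.5}$$

Let $1\le k\le n$, and put
$$\delta=e^{-C_1nk\log(k+1)},\qquad0<\rho\le\delta,\qquad\rho'=(1+\delta)\rho .$$
Define
$$y=\frac{x_\rho}{\rho\varphi(0)},\qquad y'=\frac{x_{\rho'}}{\rho\varphi(0)} .$$
By (S4.3), both functions are within $C\delta$ of $\varphi$, so Lemma 4 applies when $C_1$ is large. The two denominators are equal. We therefore obtain measures with
$$\int u^ix_\rho^j\,d\pi=\int u^ix_{\rho'}^j\,d\pi'\qquad(i\le n,\ j\le k).$$

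The probability of a sequence is a product of $n$ factors from (S4.5). Its terms of degree at most $k$ in $x$ have equal averages. Since $|x_\rho|,|x_{\rho'}|\le\rho$, the other terms total at most $2^n\rho^{k+1}$. As in part (a),
$$\mathrm{KL}(Q'\|Q)\le C^n\rho^{2k+2}.$$
Taking $\rho=\delta\psi^{1/(k+1)}$ makes this at most $c_1\psi^2$. Lemma 5 gives $\mathcal R\ge\delta^2\psi^{1/(k+1)}/2$.

When $k=n$ there are no other terms, so $Q=Q'$ exactly. We may then take $\rho=\delta$, which gives $\mathcal R\ge e^{-Cn^2\log(n+1)}$. This also implies the first bound of (b) for $k>n$. ∎

## S5 Proof of Theorem 4

We show that translates of $\Phi$ are algebraically independent, and deduce the same for Gaussian orthant probabilities. The theorem then follows by linear algebra.

We use two classical results.

- **Ostrowski's theorem** (Ostrowski, 1946). Let $\mathbb F$ be a field of meromorphic functions of one variable that contains $\mathbb C$ and is closed under differentiation. Meromorphic functions whose derivatives lie in $\mathbb F$ are algebraically independent over $\mathbb F$, unless a nontrivial constant linear combination of them lies in $\mathbb F$.
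- **Liouville's theorem** (see Rosenlicht, 1972). The function $\Phi$ is not elementary.

**Lemma 6.** *For distinct real numbers $s_1,\dots,s_p$, the functions $\Phi(x+s_i)$ are algebraically independent over $\mathbb C$.*

*Proof.* Let $\omega_1,\dots,\omega_e$ be a basis of the additive group generated by the $s_i$. Put
$$\mathbb F=\mathbb C(x,e^{-x^2/2},e^{\omega_1x},\dots,e^{\omega_ex}).$$
These generators are algebraically independent, because distinct monomials in them have different growth as $x\to+\infty$.

Let $\sigma$ be the automorphism that fixes $x$ and $e^{-x^2/2}$ and multiplies each $e^{\omega_jx}$ by $e^{\omega_j}$. It commutes with differentiation. The functions $\varphi(x+s_i)\in\mathbb F$ are eigenvectors of $\sigma$ with distinct eigenvalues $e^{-s_i}$.

Suppose a nontrivial linear combination of them has an antiderivative in $\mathbb F$. Applying a suitable polynomial in $\sigma$ shows that a single $\varphi(x+s_i)$ has one. This contradicts Liouville's theorem. Ostrowski's theorem now gives the claim. ∎

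Write a threshold array as $a=(a_{j,l})$, with $j\in[d]$ and $l\in[L-1]$. For a nonempty $S\subseteq[d]$ and a map $l:S\to[L-1]$, put
$$G_{S,l}(a)=\mathbb P\big(z_j\le a_{j,l(j)}\text{ for all }j\in S\big).$$
These $L^d-1$ quantities are affine coordinates for the table of cell probabilities. Each extends to an entire function of $a$, as one sees by integrating the shifted Gaussian density over a fixed orthant.

**Lemma 7.** *Under the condition of Theorem 4, the functions $G_{S,l}$ are algebraically independent over $\mathbb C$.*

*Proof.* Order the functions by non-decreasing $|S|$. Suppose $G=G_{S,l}$ is the first one that is algebraic over its predecessors. Call the thresholds on which it depends $x_1,\dots,x_v$, where $v=|S|$. Each predecessor is independent of at least one of these variables.

Fix all other thresholds at values for which the leading coefficient of the relation is not identically zero in $x$. Let $\mathbb H$ be the field generated by all entire functions on $\mathbb C^v$ that omit at least one variable. Then $G$ is algebraic over $\mathbb H$. If $v=1$, this says that $\Phi$ is constant, which is false.

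Let $v\ge2$. The field $\mathbb H$ is closed under partial differentiation. Differentiating minimal polynomials shows that all derivatives of $G$ are algebraic over it.

Number the variables so that the first row of $\Omega=(\Sigma_{S,S})^{-1}$ has no zeros. Then
$$\partial_2\cdots\partial_vG=f(x_2,\dots,x_v)\,\Phi\Big(\sum_j\Omega_{1j}x_j/\sqrt{\Omega_{11}}\Big),$$
where $f$ is a Gaussian density. After rescaling the variables, $\Phi(x_1+\dots+x_v)$ is algebraic over $\mathbb H$. Clear denominators in this relation. Its coefficients are then polynomials in finitely many entire functions, say $E$ of them, each omitting a variable.

Let $(x_2,\dots,x_v)$ range over a real product grid with $M$ values on each axis. For a generic grid, the $M^{v-1}$ coordinate sums are distinct, and the leading coefficient remains a nonzero function of $x_1$ at every grid point.

A function that omits $x_1$ produces only constants on this grid. A function that omits another variable produces at most $M^{v-2}$ different functions of $x_1$. Hence $M^{v-1}$ distinct translates of $\Phi$ are algebraic over a field of transcendence degree at most $EM^{v-2}$. For $M>E$, this contradicts Lemma 6. ∎

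The law of a source is determined by the law of its cell counts. Let $V_\Sigma(a)$ be the vector of multinomial probabilities of all possible counts. Up to positive constants, its coordinates are the monomials of degree $n$ in the cell probabilities.

A linear relation among these coordinates on $O$ would extend to all $a$ by analyticity. By Lemma 7, the corresponding homogeneous polynomial would vanish on the whole hyperplane where the cell probabilities sum to one. It would therefore be zero. Thus the coordinates are linearly independent on $O$, and we can choose a finite set $F\subset O$ for which $\{V_\Sigma(a):a\in F\}$ is a basis.

For $\Sigma'$ near $\Sigma$, the vectors $\{V_{\Sigma'}(a):a\in F\}$ still form a basis. We can solve
$$\sum_{a\in F}\pi'(a)V_{\Sigma'}(a)=\frac1{|F|}\sum_{a\in F}V_\Sigma(a).$$
The solution is continuous in $\Sigma'$ and uniform at $\Sigma'=\Sigma$, so it is positive in a neighborhood. Summing the coordinates on both sides gives $\sum_a\pi'(a)=1$. Hence $\pi'$ is the required distribution. ∎
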